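# SIGNED MEANS FOR THE MULTICAST DECENTRALIZED OPTIMIZATION ALGORITHM ON TAME, STRONGLY CONCAVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Iiduka's multicast algorithm each user outputs a weighted mean of its own iterates. The mean is never fed back, so its weights can be changed without changing any message. We ask how accurate a mean can be. We treat finite-dimensional problems with tame (for example, semialgebraic) data and jointly strongly concave utilities, connected networks with doubly stochastic weights and positive self-weights, and step sizes $n^{-\rho}$ with rational $\rho\in(0,1)$. Neither smoothness nor a constraint qualification is assumed. We prove that the iterates have an asymptotic expansion in fractional powers of $1/n$, which may diverge but obeys Gevrey bounds. Consequently, for any positive integers $m_n=o(n^{1-\rho})$, explicit signed weights that depend on neither the problem nor the network give an error of at most $e^{-m_n}$ for all large $n$. The exponent $1-\rho$ is optimal among weights of size $\exp(O(n^{1-\rho}))$, and no weights give linear convergence on the whole class.

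*Key words and phrases.* Decentralized optimization algorithm, network resource allocation problem, ergodic mean, Gevrey expansion, subanalytic set.

## 1. Introduction

In a network resource allocation problem, users seek the allocation that maximizes the sum of their private utilities over the intersection of their private feasible sets. Iiduka [8] proposed a multicast algorithm for it. Each user averages the points received from its neighbors, takes a proximal step with a diminishing step size $\alpha_n$, and outputs the ergodic mean $\sum_{k\le n}\alpha_kx_k^{(i)}/\sum_{k\le n}\alpha_k$ of its own iterates. This mean plays no part in later iterations, so a user may replace it with any other affine combination of its iterates without consulting anyone. *How accurate can such a combination be?*

Each proximal step pulls a user toward its own preference. On a shared link this produces an error of order $\alpha_n$ with the same sign in every late iteration (Proposition 4.1), which averaging those iterates cannot remove. We show that signed weights remove such errors to all orders.

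The related work is of three kinds.

(I) Methods with private sets and diminishing steps are analyzed in [8, 11, 15]. Reference [11] proves convergence of the proximal iterates for square-summable steps under an interior-point condition. Reference [15] obtains the rate $O(\log n/\sqrt n)$ for the ergodic mean of a related method.

(II) Faster methods change the iteration. Those of [1, 16] converge linearly on smooth, strongly convex problems with at most a common nonsmooth term. For private nonsmooth terms, [13] gives accelerated polynomial rates when a saddle point exists, and [1] rules out a dimension-free linear rate.

(III) Richardson extrapolation [17] has long been applied to penalty paths [7]. Bach [2] applies it, with a fixed order and under nondegeneracy conditions, to iteration counts and smoothing parameters. Closest to our setting, Versini, Mangold, and Dieuleveut [18] combine two constant-step runs of decentralized gradient descent to cancel the first-order bias on smooth unconstrained problems.

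Two obstacles separate (III) from our question:

(a) The iterates do not lie on the path of constant-step fixed points. They lag behind it, and the lag must also be expanded to all orders.

(b) With private sets the iteration is nonsmooth, and Lagrange multipliers need not exist.

We work in finite dimension with tame, jointly strongly concave data, a mixing network, and $\alpha_n=n^{-\rho}$ for rational $\rho\in(0,1)$. Our results are as follows:

(A) The iterates of the unchanged algorithm have a full asymptotic expansion with Gevrey bounds (Theorem 2.5).

(B) For any positive integers $m_n=o(n^{1-\rho})$, one explicit array of weights eventually achieves the error $e^{-m_n}$ on every such problem (Theorem 2.6).

(C) The exponent $1-\rho$ is optimal for weights of size $\exp(O(n^{1-\rho}))$, no weights give linear convergence on the whole class, and tameness cannot be replaced by $C^\infty$ smoothness (Theorem 2.7).

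To our knowledge, no comparable rate was known for a consensus method with diminishing steps. The rate is asymptotic, with problem-dependent constants. It is slower than the linear rates in (II) where those apply, but it also covers problems that have no saddle point.

The proof has three ingredients. We first build approximate orbits from Puiseux series, as Bewley and Kohlberg [3] did for a recursion in stochastic games. We then replace the nonsmooth iteration near the limiting formal orbit with an analytic one, losing only a constant factor in a Lipschitz bound. This is the main new step (Lemma 3.4), and it rests on the description of subanalytic functions in [4, 5]. Finally, we use Cauchy estimates on shrinking discs, in the manner of Neishtadt [12].

Section 2 states the results, and Section 3 proves (A) and (B). Section 4 treats concrete allocation problems, and Section 5 concludes. The appendices contain the proof of (C) and the facts we quote.

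## 2. Outline of results

### 2.1. The basic model

Let $I:=\{1,\dots,K\}$ with $K\ge2$. User $i$ has a utility $\mathcal U^{(i)}$ and a feasible set $C^{(i)}\subset\mathbb R^L$. Put $f^{(i)}:=-\mathcal U^{(i)}$ on $C^{(i)}$ and $f^{(i)}:=+\infty$ elsewhere. *Tame* means globally subanalytic (see Subsection 7.1).

**Assumption 2.1.**

(A1) The $f^{(i)}$ are proper, lower semicontinuous, and convex, and their domains have a common point.

(A2) (Joint strong concavity.) There are positive semidefinite matrices $Q_i$ with positive definite sum such that each $f^{(i)}-\frac12\langle\cdot,Q_i\cdot\rangle$ is convex.

(A3) The graph of each $\partial f^{(i)}$ is tame.

Condition (A2) allows each utility to depend only on its owner's share. Condition (A3) holds if $C^{(i)}$ and $\mathcal U^{(i)}$ are semialgebraic, or if $\mathcal U^{(i)}$ is analytic near a compact semialgebraic $C^{(i)}$.

**Problem 2.2.** Maximize $\sum_{i\in I}\mathcal U^{(i)}(x)$ subject to $x\in\bigcap_{i\in I}C^{(i)}$.

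By (A1) and (A2), this problem has a unique solution $x^*$.

### 2.2. The multicast algorithm and its means

Let $J$ be the $K\times K$ matrix with all entries $1/K$.

**Assumption 2.3.**

(A4) The matrix $\Omega=[\omega_{ij}]$ is doubly stochastic, and $\|\Omega-J\|<1$ in the spectral norm.

(A5) $\alpha_n=n^{-\rho}$, where $\rho\in(0,1)$ is rational. We write $\kappa:=1-\rho$.

The norm condition holds when $\Omega$ is irreducible with positive diagonal, as in Examples 2.6 and 2.7 of [8]. The following is the iteration of [8, Algorithm 2.9], with the index shifted by one.

**Algorithm 2.4.** User $i$ chooses $y_0^{(i)}\in\mathbb R^L$ and computes, for $n\ge1$,

$$x_n^{(i)}:=\operatorname*{argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac1{2\alpha_n}\big\|x-y_{n-1}^{(i)}\big\|^2\Big],\qquad y_n^{(i)}:=\sum_{j\in I}\omega_{ij}x_n^{(j)}.\tag{2.1}$$

A *mean* is an array of real numbers $(w_{n,k})_{1\le k\le n}$ with $\sum_kw_{n,k}=1$. Its *output* and *size* are

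$$z_n^{(i)}:=\sum_{k=1}^nw_{n,k}x_k^{(i)},\qquad\Lambda_n:=\sum_{k=1}^n|w_{n,k}|.$$

We use Richardson weights. For positive integers $P,m$ with $2Pm\le n$, set $D:=Pm$ and $n_l:=n-l\lfloor n/(2D)\rfloor$ for $0\le l\le D$. Define

$$z_n^{(i)}(P,m):=\sum_{l=0}^{D}w_lx_{n_l}^{(i)},\qquad w_l:=\prod_{0\le j\le D,\ j\ne l}\frac1{1-(n_j/n_l)^{1/P}}.\tag{2.2}$$

### 2.3. Convergence analysis

**Theorem 2.5.** *Assume (A1)–(A5). There are an integer $p\ge1$ and vectors $c_j^{(i)}$, independent of the initial points, with the following property. For any initial points there is $A\ge1$ such that*

$$\Big\|x_n^{(i)}-x^*-\sum_{0<j<p\kappa m}c_j^{(i)}n^{-j/p}\Big\|\le\Big(\frac{Am}{n^\kappa}\Big)^m\tag{2.3}$$

*for all $i\in I$ and all positive integers $m,n$ with $Am\le n^\kappa$.*

**Theorem 2.6.** *Assume (A1)–(A5).*

(i) *Let $m_n=o(n^\kappa)$ be positive integers. For large $n$, let $P_n$ be the largest factorial with $(22P_n)^{2P_n}\le n^\kappa/m_n$. Then, for all $i\in I$ and all large $n$,*

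$$\big\|z_n^{(i)}(P_n,m_n)-x^*\big\|\le e^{-m_n}.$$

(ii) *The same bound holds with $P_n:=p$ and $m_n:=\lfloor\varepsilon n^\kappa\rfloor$ whenever $0<\varepsilon\le(2eA(22p)^p)^{-1}$, where $p$ and $A$ are as in Theorem 2.5.*

*In both cases $\log\Lambda_n=O(n^\kappa)$.*

The weights in (i) use nothing but $\rho$ and $(m_n)$. The index from which the bound holds depends on the problem, the network, and the initial points. A user who needs an output in a closed convex $C^{(i)}$ can project onto it without increasing the error. Both theorems remain true if $x_n^{(i)}$ is computed with an error $O(e^{-cn^\kappa})$ for some $c>0$, and we prove them in this form.

**Theorem 2.7.** *Assume (A5).*

(i) *There is a problem satisfying (A1)–(A4), with utilities of degree at most two, for which $\sum_jc_j^{(1)}s^j$ has radius of convergence zero.*

(ii) *Let $C^{(i)}=\mathbb R$ and $\mathcal U^{(i)}(x)=-\lambda x^2/2$ for all $i$. For every mean there are $\lambda\in[1,2]$, a network satisfying (A4), and initial points such that*

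$$\limsup_{n\to\infty}\max_{i\in I}|z_n^{(i)}-x^*|^{1/n}\ge1.$$

*If $\log\Lambda_n=O(n^\kappa)$, they can be chosen so that $|z_n^{(i)}-x^*|\ge e^{-Bn^\kappa}$ for some $B$ and infinitely many $n$.*

(iii) *Let $\eta_n>0$ tend to zero faster than every power of $1/n$. For each $n$, let $z_n$ be any fixed function of the first $n$ iterates of all users. There is a problem with $C^\infty$ utilities, satisfying (A1), (A2), and (A4), for which $|z_n-x^*|\ge\eta_n$ infinitely often.*

## 3. Lemmas and proofs of Theorems 2.5 and 2.6

Put $d:=KL$, $x_n:=(x_n^{(i)})_{i\in I}\in\mathbb R^d$, $\xi:=(x^*,\dots,x^*)$, $F(x):=\sum_if^{(i)}(x^{(i)})$, and $Q:=\operatorname{diag}(Q_i)$. The matrices $\Omega$ and $J$ act blockwise, and $x_\perp:=x-Jx$. For $t\in(0,1]$ let

$$T_t(x):=(\mathrm{Id}+t^\rho\partial F)^{-1}(\Omega x).$$

The map $(t,x)\mapsto T_t(x)$ is tame by (A3), and (2.1) reads $x_n=T_{1/n}(x_{n-1})$ for $n\ge2$. Fix $\beta\in(0,1)$ with $\|\Omega-J\|\le\beta$, and define

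$$\|x\|_*^2:=\|Jx\|^2+\beta^2\|x_\perp\|^2.$$

We allow errors $\varepsilon_n:=\|x_n-T_{1/n}(x_{n-1})\|_*=O(e^{-cn^\kappa})$. The notation $\mathbb F$, $\operatorname{ord}$, $\mathcal A$, and $\Delta$ for series is explained in Subsection 7.2.

**Lemma 3.1.** *There is $\mu\in(0,1)$ such that $T_t$ is $(1-\mu t^\rho)$-Lipschitz for $\|\cdot\|_*$. Its fixed point $X_0(t)$ tends to $\xi$ as $t\to0$, and $(x_n)$ is bounded.*

*Proof.* Let $\alpha:=t^\rho$, $v:=x-x'$, and $v^+:=T_t(x)-T_t(x')$. By (A2), $\langle\Omega v-v^+,v^+\rangle\ge\alpha\langle Qv^+,v^+\rangle$. Hence

$$\|v\|_*^2\ge\|\Omega v\|^2\ge\|v^+\|_*^2+(1-\beta^2)\|v_\perp^+\|^2+2\alpha\langle Qv^+,v^+\rangle.$$

The form $(1-\beta^2)\|v_\perp\|^2+2\langle Qv,v\rangle$ is positive definite because $\sum_iQ_i$ is. Thus $\|v\|_*^2\ge(1+c_0\alpha)\|v^+\|_*^2$ for some $c_0>0$, and $\mu:=1-(1+c_0)^{-1/2}$ works.

The fixed point $X=X_0(t)$ satisfies $(\Omega X-X)/\alpha\in\partial F(X)$. The subgradient inequality at $\xi$ gives

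$$F(X)+\frac{1-\beta}{\alpha}\|X_\perp\|^2\le F(\xi).$$

Since $F(x)+(1-\beta)\|x_\perp\|^2$ is strongly convex, $X$ stays bounded. Then $F(X)$ is bounded below, so $X_\perp\to0$. By lower semicontinuity, $\xi$ is the only cluster point.

The curve $X_0$ is tame and bounded, so it is a Puiseux series with $\operatorname{ord}\Delta X_0>1$. The last two terms in

$$\|x_n-X_0(\tfrac1n)\|_*\le\|x_{n-1}-X_0(\tfrac1{n-1})\|_*+\|\Delta X_0(\tfrac1n)\|_*+\varepsilon_n$$

are therefore summable. □

Let $S(t,r)$ be the unique solution $x$ of $x=T_t(x+r)$. The map $S$ is tame, and Lemma 3.1 gives

$$\|S(t,r)-S(t,r')\|_*\le\mu^{-1}t^{-\rho}\|r-r'\|_*.\tag{3.1}$$

A curve with $X(t)=S(t,\Delta X(t))$ would give an exact orbit $X(1/n)$. We therefore define, for small $t$,

$$X_{j+1}(t):=S(t,\Delta X_j(t))\qquad(j\ge0).$$

**Lemma 3.2.** *Each $X_j$ is a convergent Puiseux series with constant term $\xi$ and no negative powers. The $X_j$ converge in $\mathbb F^d$ to a series $\hat X$.*

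*Proof.* Each $X_j$ is tame, so Proposition 7.1(i) applies. The operator $\Delta$ raises orders by at least $1$, and (3.1) loses at most $\rho$. Since $X_0=S(\cdot,0)$, induction gives $\operatorname{ord}(X_{j+1}-X_j)\ge(j+1)\kappa$. □

So far nothing bounds the coefficients of $\hat X$ or the denominators of its exponents. Moreover, $\Delta\hat X$ may run along a singular set of $S$. The next two lemmas deal with this.

Fix $a\in\mathbb F^d$. For an integer $N\ge0$, let $a_{[N]}$ be the finite sum of the terms of $a$ with exponent at most $N$. Then $\hat u_N:=t^{-N}(a-a_{[N]})$ has positive order. Write $|\cdot|$ for the maximum norm. A *tube around $a$* is a set

$$\big\{(t,\,a_{[N]}(t)+t^Nu):\ 0<t<\delta,\ |u|<\delta\big\}.$$

Any two tubes contain a third, and we identify functions that agree on a tube. For a function $g(t,r)$ on a tube, put

$$g_N(t,u):=g(t,a_{[N]}(t)+t^Nu).$$

Call $g$ *regular at $a$* if $g_N\in t^{-M}\mathcal A$ for some $M$ and $N$. Its *value* is then $g(a):=g_N(t,\hat u_N)\in\mathbb F$. A regular function is tame on a small tube. Vector-valued functions are treated componentwise.

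**Lemma 3.3.** *The value $g(a)$ does not depend on $N$. Sums, products, and $r$-derivatives of regular functions are regular. If $g$ is regular at $a$, the following hold for all large $N$.*

(i) *If $g(a)=0$, then $g_N\in\mathcal A$. If $g(a)$ has leading term $ct^q$, then $g_N=t^q\varphi$ with $\varphi\in\mathcal A$ and $\varphi(0,0)=c$. In particular, $g$ is bounded on a tube exactly when $\operatorname{ord}g(a)\ge0$, and then $g_N\in\mathcal A$.*

(ii) *If $q\in\mathbb Q$ and $t^q\nabla_rg$ is bounded on a tube, then $g_N(t,u)=g_N(t,0)+t^{N-q}\varphi(t,u)$ with $\varphi\in\mathcal A$ and $\varphi(t,0)=0$.*

(iii) *If $g$ is vector-valued and $h$ is regular at $g(a)$, then $h(t,g(t,r))$ is regular at $a$, with value $h(g(a))$.*

*Proof.* Let $g_{N_0}\in t^{-M}\mathcal A$ and $N>N_0$. The series $v:=t^{-N_0}(a_{[N]}-a_{[N_0]})$ has positive order, and

$$g_N(t,u)=g_{N_0}(t,v+t^{N-N_0}u).$$

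Thus $g_N\in t^{-M}\mathcal A$ and the value is unchanged. The closure properties follow.

The same formula shows that $g_N(t,u)-g_N(t,0)\in t^{N-N_0-M}\mathcal A$. Substituting $\hat u_N$ gives $\operatorname{ord}(g(a)-g_N(t,0))\ge N-N_0-M$. Hence, for every integer $B\ge0$ and all large $N$,

$$g_N(t,u)=g(a)_{[B]}(t)+t^B\varphi(t,u),\qquad\varphi\in\mathcal A,\quad\varphi(0,0)=0.\tag{3.2}$$

Taking $B$ large proves (i). For (ii), part (i) gives $\nabla_ug_N=t^N(\nabla_rg)_N\in t^{N-q}\mathcal A^d$, which we integrate from $0$ to $u$. For (iii), take $B$ so large that $h_B$, formed around $g(a)$, lies in some $t^{-M'}\mathcal A$. By (3.2), the rescaled composite is $h_B(t,\varphi(t,u))$. □

**Lemma 3.4.** *For every $d\ge0$ and $a\in\mathbb F^d$ there is an $\mathbb R^d$-valued map $\Pi$, regular at $a$, such that*

(i) *$\Pi(a)=a$, and $\nabla_r\Pi$ is bounded on a tube;*

(ii) *$g(t,\Pi(t,r))$ is regular at $a$ for every tame function $g$ on a tube around $a$.*

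*Proof.* We use induction on $d$.

*Case 1: every regular function with value zero vanishes on a tube.* This includes $d=0$. By Lemma 3.3(i), every regular function then has a constant sign ($+$, $-$, or $0$) on some tube.

We claim that every term in $(t,r)$, in the sense of Subsection 7.1, is regular. Constants, coordinates, sums, and products cause no difficulty. A regular function either vanishes on a tube or has the form $t^q\varphi$ with $\varphi(0,0)\ne0$, so its inverse and roots are regular.

Now let $\theta$ be a restricted analytic function and let $h=(h_1,\dots,h_k)$ be regular. The functions $1\pm h_i$ have constant signs on a tube. On it, $h$ lies either always outside $[-1,1]^k$ or always inside. In the first case $\theta(h)=0$. In the second, $h_N\in\mathcal A^k$ by Lemma 3.3(i), and so $\theta(h_N)\in\mathcal A$. This proves the claim.

By Proposition 7.1(ii), a tame function, extended by zero, coincides with a single term on some tube. Thus $\Pi(t,r):=r$ works.

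*Case 2: some regular $h$ has $h(a)=0$ but vanishes on no tube.* Write $h_N=t^{-M}\sum_jt^{j/p}H_j(u)$, and let $H_{j_0}$ be the first nonzero coefficient. Some derivative of $H_{j_0}$ is nonzero at $0$, so the corresponding $r$-derivative of $h$ has nonzero value. Take a derivative of least order with nonzero value, and undo one differentiation. We may thus assume that $h(a)=0$ and $(\nabla_rh)(a)\ne0$.

Renumber the coordinates and multiply $h$ by a power of $t$ so that

$$0=\operatorname{ord}(\partial_dh)(a)\le\operatorname{ord}(\partial_ih)(a)\qquad(1\le i\le d).$$

For large $N$, Lemma 3.3 gives $t^{-N}h_N=t^{-N}h_N(t,0)+\varphi(t,u)$ with $\varphi\in\mathcal A$, $\varphi(t,0)=0$, and $\partial_{u_d}\varphi(0,0)\ne0$. Substituting $\hat u_N$ shows that $t^{-N}h_N(t,0)=-\varphi(t,\hat u_N)$ has positive order. Hence $t^{-N}h_N$ belongs to $\mathcal A$ and vanishes at the origin.

Let primes denote the first $d-1$ coordinates. By the analytic implicit function theorem, $t^{-N}h_N$ is a unit of $\mathcal A$ times $u_d-\psi(t,u')$, where $\psi\in\mathcal A$ and $\psi(0,0)=0$. Therefore $(\hat u_N)_d=\psi(t,\hat u_N')$. Define

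$$\iota(t,r'):=\Big(r',\ (a_d)_{[N]}(t)+t^N\psi\big(t,t^{-N}(r'-a'_{[N]}(t))\big)\Big).$$

This map is regular at $a'$ with value $a$, and its $r'$-derivative is bounded on a tube. Let $\Pi'$ be the map that the induction hypothesis gives for $a'$, and put $\Pi(t,r):=\iota(t,\Pi'(t,r'))$.

Part (i) follows from Lemma 3.3(iii) and the chain rule. If $g$ is tame, then $g(t,\iota(t,r'))$ is tame on a tube around $a'$, so (ii) follows from the induction hypothesis. □

**Lemma 3.5.** *There are an integer $p\ge1$ with $\nu:=p\kappa\in\mathbb N$ and constants $A_0,B_0\ge1$ such that $\hat X$ is a power series in $s:=t^{1/p}$ and the following holds. Let $m\ge1$, $R:=(A_0m)^{-1/\nu}$, and $\sigma(s):=s(1-s^p)^{-1/p}$. There is a holomorphic map $Z$ on $|s|<2R$, real for real $s$ and bounded by $B_0$, whose Taylor series agrees with $\hat X$ up to degree $m\nu$, and*

$$\big\|Z(s)-T_t(Z(\sigma(s)))\big\|_*\le B_0\,t\,(A_0mt^\kappa)^m\qquad(0<s<R,\ t=s^p).\tag{3.3}$$

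*Proof.* *Step 1: an analytic equation for $\hat X$.* Apply Lemma 3.4 to $a:=\Delta\hat X$. The map $G(t,r):=S(t,\Pi(t,r))$ is regular at $a$, and $t^\rho\nabla_rG$ is bounded on a tube by (3.1). Fix a large $N\ge1$ and write $\hat u:=\hat u_N$. Lemma 3.3(ii) and $\Pi(a)=a$ give

$$G_N(t,u)=g(t)+t^{N-\rho}\varphi(t,u),\qquad\Pi_N(t,u)=a_{[N]}(t)+t^N\ell(t,u).\tag{3.4}$$

Here $g$ is a convergent Puiseux series, $\varphi,\ell\in\mathcal A^d$, and $\ell(t,\hat u)=\hat u$.

The convergent series $v_j:=t^{-N}(\Delta X_j-a_{[N]})$ tend to $\hat u$. For large $j$ and small $t$, (3.1) yields

$$\|G_N(t,v_j(t))-X_{j+1}(t)\|_*\le\mu^{-1}t^{N-\rho}\|\ell(t,v_j(t))-v_j(t)\|_*.$$

The order of the right side tends to infinity with $j$. Hence $G_N(t,\hat u)=\hat X$, and in particular $\operatorname{ord}g\ge0$. Applying $\Delta$ gives

$$\hat u=b+\mathcal D[\varphi(\cdot,\hat u)],\qquad b:=t^{-N}(\Delta g-a_{[N]}),\quad\mathcal Dv:=t^{-N}\Delta(t^{N-\rho}v).\tag{3.5}$$

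The operator $\mathcal D$ raises orders by at least $\kappa$. Thus the convergent series $b$ has positive order.

Choose $p$ so that $p\rho$ is an integer and $g,b,\varphi,\ell$ are power series in $(s,u)$. From now on we regard them as functions of $(s,u)$. Put

$$u_0:=0,\qquad u_{j+1}:=b+\mathcal D[\varphi(\cdot,u_j)].$$

These are convergent real power series in $s$ that vanish at $0$. By (3.5), $u_j-\hat u$ has order greater than $j\nu$ in $s$. It follows that $\hat u$ and $\hat X$ are power series in $s$.

*Step 2: bounds.* Choose $\delta>0$, $\delta_1\in(0,\frac12]$, and $B$ with the following properties. On the complex domain $|s|<\delta_1$, $|u|<2\delta$, the maps $g,b,\varphi,\ell$ are holomorphic and bounded by $B$, and $|b|\le\delta/2$. At its real points with $s>0$, (3.4) holds. We have

$$\mathcal Dv(s)=s^{-p\rho}\big[(1-s^p)^{\rho-N}v(\sigma(s))-v(s)\big].$$

There is also $C_1$ such that $|\sigma(s)-s|\le C_1|s|^{p+1}$ and $|(1-s^p)^{\rho-N}-1|\le C_1|s|^p$ for $|s|\le\frac12$.

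Since $mR^p\le mR^\nu=1/A_0$, we can choose $A_0$, independently of $m$, so that

$$3R\le\delta_1,\qquad C_1(3R)^{p+1}\le\frac R{2m},\qquad7C_1Bm(3R)^\nu\le\frac\delta2.$$

For $0\le j\le m+1$, let $E_j$ be the disc $|s|<R(3-j/m)$. We show by induction that $u_j$ is holomorphic on $E_j$ with $|u_j|\le\delta$.

Given this for some $j\le m$, the map $v:=\varphi(\cdot,u_j)$ is bounded by $B$ on $E_j$. If $s\in E_{j+1}$, the segment from $s$ to $\sigma(s)$ lies in $E_j$ at distance at least $R/(2m)$ from its boundary. Cauchy's estimate gives

$$|\mathcal Dv(s)|\le|s|^{-p\rho}\Big(C_1B|s|^p+\frac{2mB}RC_1|s|^{p+1}\Big)\le7C_1Bm|s|^\nu\le\frac\delta2.$$

Hence $|u_{j+1}|\le\delta$ on $E_{j+1}$.

*Step 3: the residual.* Put

$$Z(s):=g(s)+s^{p(N-\rho)}\varphi(s,u_m(s)),\qquad\varrho(s):=\ell(s,u_m(s))-u_{m+1}(s).$$

Then $|Z|\le2B$ on $E_m$, and $Z$ agrees with $\hat X$ up to degree $m\nu$. The map $\varrho$ is bounded by $B+\delta$ on $|s|<R$. It vanishes to order at least $m\nu$, because $\ell(\cdot,\hat u)=\hat u$. By the Schwarz lemma,

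$$|\varrho(s)|\le(B+\delta)(s/R)^{m\nu}=(B+\delta)(A_0mt^\kappa)^m\qquad(0<s<R).$$

By the definition of $u_{m+1}$, we have $Z(\sigma(s))-Z(s)=a_{[N]}+t^Nu_{m+1}(s)$ near $0$. This extends to $(0,R)$ by analytic continuation. By (3.4), $Z(s)=S(t,a_{[N]}+t^N\ell(s,u_m(s)))$. The definition of $S$ now gives

$$Z(s)=T_t\big(Z(\sigma(s))+t^N\varrho(s)\big).$$

Since $T_t$ is nonexpansive and $N\ge1$, (3.3) follows. □

*Proof of Theorem 2.5.* Write $\hat X=\xi+\sum_{j\ge1}c_js^j$. This series does not depend on the initial points. Below, $C$ denotes constants independent of $m$ and $n$.

Let $n^\kappa\ge Am$ with $A\ge3\cdot2^\nu A_0$, and take $Z$ from Lemma 3.5. Put $s_k:=k^{-1/p}$ and $k_0:=\lfloor n/2\rfloor\ge n/3$. Then $s_k\le R/2$ for $k\ge k_0$, and $\sigma(s_k)=s_{k-1}$.

Set $d_k:=\|x_k-Z(s_k)\|_*$. Lemmas 3.1 and 3.5 give $d_{k_0}\le C$ and

$$d_k\le(1-\mu n^{-\rho})d_{k-1}+\frac{3B_0}n\Big(\frac{3A_0m}{n^\kappa}\Big)^m+\varepsilon_k\qquad(k_0<k\le n).$$

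Hence, for some $c'>0$,

$$d_n\le Ce^{-c'n^\kappa}+C(3A_0m/n^\kappa)^m.$$

Cauchy's estimate for the Taylor coefficients of $Z$ gives

$$\Big\|Z(s_n)-\xi-\sum_{0<j<m\nu}c_js_n^j\Big\|\le C(s_n/R)^{m\nu}=C(A_0m/n^\kappa)^m.$$

Finally, $e^{-y}\le(m/y)^m$ for $y>0$. Since $m\ge1$, enlarging $A$ absorbs all constants and gives (2.3). □

*Proof of Theorem 2.6.* The $w_l$ in (2.2) are the values at $0$ of the Lagrange basis for the nodes $n_l^{-1/P}$. Thus $\sum_lw_lq(n_l^{-1/P})=q(0)$ for every polynomial $q$ of degree at most $D$. The mean value theorem and $\lfloor n/(2D)\rfloor\ge n/(4D)$ give

$$\big|1-(n_j/n_l)^{1/P}\big|\ge\frac{|n_j-n_l|}{Pn}\ge\frac{|j-l|}{4PD}.$$

Therefore

$$\sum_l|w_l|\le\sum_l\frac{(4PD)^D}{l!\,(D-l)!}=\frac{(8PD)^D}{D!}\le(22P)^{Pm}.\tag{3.6}$$

Suppose that $p$ divides $P$ and $2Am\le n^\kappa$. The sum in (2.3) is then a polynomial in $n^{-1/P}$ of degree at most $D$ with no constant term. Since $n_l\ge n/2$, we obtain

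$$\big\|z_n^{(i)}(P,m)-x^*\big\|\le\Big(\frac{2A(22P)^Pm}{n^\kappa}\Big)^m.$$

This proves (ii). In (i), $P_n\to\infty$ through factorials, so $p$ divides $P_n$ for large $n$. The base of the power is at most $2A(m_n/n^\kappa)^{1/2}$, which tends to zero. The bound on $\Lambda_n$ follows from (3.6), using $(n^\kappa/m_n)^{m_n/2}\le e^{n^\kappa}$ in case (i). □

## 4. Application to network resource allocation problems

### 4.1. Overload of a shared link

Let $L=K$, $\mathcal U^{(i)}(x)=v_i(x_i)$, and $C^{(i)}=\{x\in\mathbb R_+^K:\sum_jx_j\le\gamma\}$. Every user's iterate is feasible. Nevertheless, if each user takes the share that its own iterate assigns to it, the link is overloaded.

**Proposition 4.1.** *Assume (A1)–(A5). Suppose that $x^*$ has positive entries, that each $v_i$ is $C^1$ near $x_i^*$, and that the common marginal utility $\lambda=v_i'(x_i^*)$ is positive. Let $1,\zeta_2,\dots,\zeta_K$ be the eigenvalues of $\Omega$. Then*

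$$\sum_{i\in I}\big(x_n^{(i)}\big)_i-\gamma=(\lambda\mathcal K+o(1))\,\alpha_n,\qquad\mathcal K:=\sum_{j=2}^K\frac1{1-\zeta_j}>\frac{K-1}2.$$

The number $\mathcal K$ is Kemeny's constant of $\Omega$ [9].

*Proof.* By Theorem 2.5, the sign constraints are eventually inactive, and $g_{n,i}:=v_i'((x_n^{(i)})_i)\to\lambda$. The optimality conditions for (2.1) show that the slacks $\delta_{n,i}:=\gamma-\sum_j(x_n^{(i)})_j$ then satisfy

$$\delta_{n,i}=\max\{0,(\Omega\delta_{n-1})_i-\alpha_ng_{n,i}\}.$$

Since $\sum\alpha_n=\infty$, all slacks eventually vanish. From then on, the matrix $M_n$ with rows $x_n^{(i)}$ satisfies

$$M_n=\Omega M_{n-1}+\alpha_n\operatorname{diag}(g_n)(\mathrm{Id}-J).$$

Thus $Y_n:=(\mathrm{Id}-J)M_n/\alpha_n$ obeys

$$Y_n=\frac{\alpha_{n-1}}{\alpha_n}(\Omega-J)Y_{n-1}+\lambda(\mathrm{Id}-J)+o(1).$$

By (A4), $Y_n$ tends to $\lambda(\mathrm{Id}-\Omega+J)^{-1}(\mathrm{Id}-J)$, whose trace is $\lambda\mathcal K$. Also $\operatorname{tr}(JM_n)=\gamma$, which gives the formula. The lower bound holds because $\operatorname{Re}\frac1{1-\zeta}>\frac12$ for $|\zeta|<1$. □

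For $\rho=1/2$, the ergodic mean therefore overloads the link by $(\lambda\mathcal K+o(1))\log n/(2\sqrt n)$. The means of Theorem 2.6, formed from the same iterates, eventually overload it by at most $Ke^{-m_n}$.

### 4.2. Bandwidth and storage allocation

For polyhedral constraints the integer $p$ is known in advance, without any complementarity assumption.

**Proposition 4.2.** *Assume (A1)–(A5). If each $C^{(i)}$ is a polyhedron and each $\mathcal U^{(i)}$ is analytic near $x^*$, then $p$ in Theorems 2.5 and 2.6 can be taken to be the denominator $p_0$ of $\rho$.*

*Proof.* Put $\Phi(x):=-\sum_i\mathcal U^{(i)}(x^{(i)})$. For small $t$, each curve $X_{j+1}$ stays in the relative interior of one face of $\prod_iC^{(i)}$. Some face occurs for infinitely many $j$, and it contains $\xi$. Let $V$ be its direction space. Passing to the limit in the optimality conditions along this face gives, coefficientwise,

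$$\hat X-\xi\in V,\qquad(\mathrm{Id}-\Omega)\hat X-\Omega\Delta\hat X+t^\rho\nabla\Phi(\hat X)\perp V.$$

Suppose that $\hat X$ has a term with exponent outside $\Gamma:=p_0^{-1}\mathbb Z$, and let $ct^q$ be the first. In $\Delta\hat X$, all exponents outside $\Gamma$ are at least $q+1$. In $\nabla\Phi(\hat X)$ they are at least $q$, and the coefficient of $t^q$ is $\nabla^2\Phi(\xi)c$.

Pair the second relation with $c\in V$. The coefficient of $t^q$ gives $\langle c,(\mathrm{Id}-\Omega)c\rangle=0$, so $c_\perp=0$. Hence $\langle c,(\mathrm{Id}-\Omega)\hat X\rangle=0$. The coefficient of $t^{q+\rho}$ now gives $\langle c,\nabla^2\Phi(\xi)c\rangle=0$. But (A2), restricted to the face, implies $\langle c,\nabla^2\Phi(\xi)c\rangle\ge\langle c,Qc\rangle>0$. □

The proposition covers both test problems of [8]. In the bandwidth problem, $\mathcal U^{(i)}(x)=\sqrt{x_i}$ on a polytope in $[0,2]^3$ and the solution is positive, so one may take $Q_i=e_ie_i^T/12$. In the storage problem, each utility is a strictly concave quadratic in its owner's two variables. With the step size $1/\sqrt n$ used there, for every small $\varepsilon>0$ and all large $n$,

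$$\big\|z_n^{(i)}(2,\lfloor\varepsilon\sqrt n\rfloor)-x^*\big\|\le e^{-\lfloor\varepsilon\sqrt n\rfloor}.$$

**Example 4.3** (No multipliers)**.** Let $K=L=2$, $\Omega=J$, $\rho=1/2$, and $\mathcal U^{(i)}(x)=-\frac12\|x-(1,0)\|^2$. Let the two feasible sets be the unit discs centered at $(0,\pm1)$. Then $x^*=0$, but $0\notin\partial f^{(1)}(0)+\partial f^{(2)}(0)$.

By symmetry, the two components of the fixed point for step size $\alpha$ have average $(\eta,0)$, where $\eta=w/\sqrt{1+w^2}$ and $w=(\eta+\alpha)/(1+\alpha)$. Thus $\eta\sim(2\alpha)^{1/3}$. Since $\operatorname{ord}(\hat X-X_0)\ge1/2$, we get $\|x_n^{(i)}-x^*\|\sim2^{1/3}n^{-1/6}$. From these iterates, Theorem 2.6(i) eventually recovers $x^*$ to within $\exp(-\sqrt n/\log n)$.

## 5. Conclusion and future work

On tame, jointly strongly concave problems, a user's own multicast iterates determine the solution with stretched-exponential accuracy, and fixed signed weights recover it. The cost is precision, since the guarantee asks for iterates accurate to order $n^{1-\rho}$ digits. We have not tested the means numerically. The following questions remain open.

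- Can weights much larger than $\exp(O(n^{1-\rho}))$ improve the exponent $1-\rho$? For such weights, Theorem 2.7 excludes only linear convergence.
- What is the best mean when (A2) is weakened to the strict concavity assumed in [8]?
- How does $A$ depend on the network and on the degrees of the data?

## 6. Appendix–proof of Theorem 2.7

*Proof of (i).* Take $K=2$, $L=1$, $\Omega=J$, $f^{(1)}(x)=\frac12(x-1)^2$, and $f^{(2)}(x)=x$. For $u_n:=x_n^{(1)}$ and the common average $y_n$, we have $y_{n-1}=(1+\alpha_n)u_n-\alpha_n$ and $y_n=y_{n-1}-\alpha_nu_n/2$. So the asymptotic series of $u_n$ formally satisfies

$$(1+\tfrac12\tau^{-\rho})u(\tau)=\tau^{-\rho}+u(\tau+1)+(\tau+1)^{-\rho}(u(\tau+1)-1).$$

Suppose that the series converges. Its sum is then holomorphic and bounded for large $|\tau|$ in $\mathbb C\setminus(-\infty,0]$. The equation continues it, from right to left, to this entire slit plane.

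As $\tau\to0$, the equation gives $u(\tau)\to2$. Hence $|u(\tau)|\to\infty$ as $\tau\to-1$ from the upper half-plane. Since $1+k^{-\rho}e^{-\mathrm i\pi\rho}\ne0$ for $k\ge1$, the same holds at $-2,-3,\dots$. This contradicts boundedness for large $|\tau|$. □

*Proof of (ii).* Here $x^*=0$ and $x_k=q_k(\lambda)\Omega^{k-1}y_0$, where $q_k(\lambda):=\prod_{j\le k}(1+\lambda\alpha_j)^{-1}$. If all $y_0^{(i)}=1$, then $z_n^{(i)}=R_n(\lambda):=\sum_kw_{n,k}q_k(\lambda)$.

Put $b_n:=\log\Lambda_n+\sum_{k\le n}\alpha_k$. On the disc $|\lambda-1|\le3/2$ we have $|1+\lambda\alpha_j|\ge1-\alpha_j/2\ge e^{-\alpha_j}$, so $|R_n|\le e^{b_n}$. Let $\varpi$ be the harmonic measure at $0$ of the open disc with $[1,2]$ removed. It gives positive mass to $[1,2]$ (see [14, Chapter 4]). Since $R_n(0)=1$ and $\log|R_n|$ is subharmonic,

$$\int\big(1-b_n^{-1}\log|R_n|\big)\,d\varpi\le1.$$

The integrand is nonnegative. By Fatou's lemma, there are $\lambda\in[1,2]$ and $B$ with $|R_n(\lambda)|\ge e^{-Bb_n}$ infinitely often. This proves the second assertion, and also the first if $\log\Lambda_n=o(n)$.

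It remains to prove $\log\Lambda_n=o(n)$ when, for $\lambda=1$, the outputs are bounded for all networks and initial points. Otherwise the first assertion is immediate. Every $\zeta$ with $|\zeta|<1$ is a strictly positive convex combination of the $K$th roots of unity for some $K$. It is thus an eigenvalue of a positive circulant matrix satisfying (A4). Hence the polynomials

$$W_n(\zeta):=\sum_kw_{n,k}q_k(1)\zeta^{k-1}$$

are pointwise bounded in the unit disc. We finish with a form of Leja's polynomial lemma [10].

Fix $r\in(0,1)$, and put $M_n:=\max\{1,\max_{|\zeta|=r}|W_n|\}$. Choose $M\ge1$ so that $\sup_n|W_n|>M$ on at most a fraction $(1-r)/4$ of the circle $|\zeta|=r$. The Poisson inequality gives $|W_n|\le MM_n^{1/2}$ on $|\zeta|=r^2$. Since $\deg W_n<n$, it follows that $M_n\le r^{-n}MM_n^{1/2}$. Cauchy's estimate then yields $|w_{n,k}|q_k(1)\le M^2r^{-3n}$. As $r$ is arbitrary and $q_k(1)\ge\exp(-\sum_{j\le n}\alpha_j)$, we obtain $\log\Lambda_n=o(n)$. □

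*Proof of (iii).* Take $K=2$, $\Omega=J$, $C^{(i)}=\mathbb R$, $y_0=0$, and

$$(f^{(1)})'(x)=x-1+\psi(x),\qquad(f^{(2)})'(x)=x+1,$$

where $\psi$ is smooth, $0\le\psi\le\frac12$, and $-\frac12\le\psi'\le0$. The solution $x^*\in[-\frac14,0]$ is the zero of $2x+\psi(x)$, a function with slope in $[\frac32,2]$.

Put $\delta_k:=(1+x^*)\alpha_k/(1+\alpha_k)\ge\alpha_k/4$. If $y_{k-1}\ge x^*$, then $x_k^{(2)}\ge x^*-\delta_k$. Since $\psi$ is nonincreasing, also $x_k^{(1)}\ge x^*+\delta_k$, and so $y_k\ge x^*$. By induction, $x_k^{(1)}\ge x^*+\alpha_n/4$ for all $k\le n$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Adding

$$8\eta_n\,\chi\big(4(x-x^*)/\alpha_n\big)$$

to $\psi$ leaves the first $n$ iterates unchanged and moves the solution by at least $4\eta_n$. So $z_n$ errs by at least $2\eta_n$ on one of the two problems. Every $C^j$ norm of this perturbation tends to zero as $n\to\infty$.

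Start from $\psi=0$, and keep the worse of the two problems at each of the times $n_1<n_2<\cdots$. Choose $n_j$ so large that the $j$th perturbation has $C^j$ norm at most $2^{-j-1}\min\{1,\eta_{n_1},\dots,\eta_{n_{j-1}}\}$. The limiting $\psi$ is smooth and satisfies the stated bounds. Perturbations after the $j$th preserve the first $n_j$ iterates and move the solution by at most $\eta_{n_j}$ in total. Hence $|z_{n_j}-x^*|\ge\eta_{n_j}$ for all $j$. □

## 7. Appendix–mathematical preliminaries

### 7.1. Tame sets

A *restricted analytic function* vanishes outside $[-1,1]^k$ and agrees on this cube with a function analytic near it. A set is *tame*, or globally subanalytic, if it is defined by a first-order formula using real constants, $+$, $\times$, $<$, and restricted analytic functions. A map is tame if its graph is. Anything defined from tame objects by a first-order formula is tame.

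A *term* is a function built from constants and coordinates by sums, products, restricted analytic functions, inversion (with $1/0:=0$), and $k$th roots (taken to be $0$ on negative numbers).

**Proposition 7.1.**

(i) [5, 6] *A tame function on $(0,\delta)$ is given near $0$ by a convergent Puiseux series $\sum_{j\ge j_0}a_jt^{j/p}$.*

(ii) [4], [5, Corollary 2.15] *For every tame $g\colon\mathbb R^k\to\mathbb R$ there is a finite list of terms such that, on any set where all of them have constant sign, $g$ coincides with one of them.*

### 7.2. Formal series

Let $\mathbb F$ be the field of real formal series $\sum_{q\in\mathbb Q}a_qt^q$ with finitely many nonzero terms below any given exponent. The least exponent present is the *order*, written $\operatorname{ord}$, with $\operatorname{ord}0:=\infty$. For a vector we take the least order of its entries. Convergence in $\mathbb F$ means that the orders of the differences tend to infinity, and $\mathbb F$ is complete in this sense.

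Let $\mathcal A$ be the ring of real power series in $(t^{1/p},u)$, for some $p$, that converge near the origin. A vector $v$ over $\mathbb F$ of positive order can be substituted for $u$ in $\varphi\in\mathcal A$, and

$$\operatorname{ord}(\varphi(t,v)-\varphi(t,v'))\ge\operatorname{ord}(v-v').$$

Finally, put $\Delta X(t):=X(t/(1-t))-X(t)$, so that $\Delta X(\frac1n)=X(\frac1{n-1})-X(\frac1n)$. The rule $\Delta t^q=t^q((1-t)^{-q}-1)$ extends $\Delta$ to $\mathbb F$ and shows that it raises orders by at least $1$. On convergent series, these formal operations agree with the pointwise ones.
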